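\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}

\DeclareMathOperator{\supp}{supp}
\newcommand{\Om}{\varOmega}
\newcommand{\yd}{y_{\mathrm d}}
\newcommand{\Me}{\mathcal M}
\newcommand{\Po}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}

\title{Lower bounds and optimal mixed discretizations for BV control
of the one-dimensional Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine how accurately the optimal control of a tracking problem for the
one-dimensional Poisson equation with BV-seminorm penalty can be computed when
nothing is assumed about the roots of the adjoint state. Let the desired state
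range over a sufficiently large ball of $W^{s,r}$, where $0\le s\le3$ and
$2\le r\le\infty$. Among all deterministic methods that evaluate $N$ adaptively
chosen linear functionals of the desired state, the smallest worst-case $L^1$
error of the control has the exact order $N^{-\gamma}$ with
$\gamma=(s+3-1/r)/(6-1/r)$. This is $5/11$ for square integrable, $1/2$ for
bounded and $2/3$ for Lipschitz data, and it equals one only for $s=3$.
Constants that depend on the individual desired state do not permit a larger
exponent. Variational discretization with Raviart--Thomas elements of degree
$k\ge\max\{2,s+1\}$ on uniform grids attains the optimal order. Methods that see
only cell averages, like the lowest order scheme of Herberg and Hinze, are
limited to the order $(s+1)/4$.

\section{Problem formulation}\label{sec:problem}

Let $\Om=(0,1)$ and $\alpha>0$. For a desired state $\yd\in L^2(\Om)$ we study
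\begin{equation}\tag{$P$}\label{P}
 \min_{u\in BV(\Om)}\ \tfrac12\|y-\yd\|_{L^2}^2+\alpha\|u'\|_{\Me},
\end{equation}
where the state $y$ is determined by
\begin{equation}\label{state}
 -y''=u\quad\text{in }\Om,\qquad y(0)=y(1)=0 .
\end{equation}
Norms are taken over $\Om$ unless another set is named. Since the desired state
will vary, we mostly call it $f$ and write $\bar u(f)$, $\bar y(f)$ for the
optimal control and state.

Our starting point is the paper \cite{HH} by Herberg and Hinze. They combine
variational discretization \cite{Hinze} with the lowest order mixed finite
element, for a class of equations that contains \eqref{state}. For Lipschitz
$\yd$ they obtain the order $h$ for the control in $L^1$ and the state in $L^2$
\cite[Lemma 21]{HH}, provided the adjoint state has finitely many roots and all
of them are simple \cite[Assumption 17]{HH}. Without this structural assumption
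they obtain the order $h^{1/2}$ for the state \cite[Corollary 13]{HH}.

Every BV function is approximated in $L^1$ with order $h$ by its cell averages.
One may therefore hope that a finer analysis, an adaptive grid or a better
element gives first order for the control with no structural assumption. We
show that this is impossible for Lipschitz data, and we find the best order that
is possible.

To cover all such modifications at once, we count how much of $f$ a method sees.
The desired states are taken from
\[
 F:=\{f\in W^{s,r}(\Om):\ \|f\|_{W^{s,r}}\le R\}.
\]
For fractional $s$ this is a ball in the Sobolev--Slobodeckij space, or in the
H\"older space if $r=\infty$. The following is assumed throughout.

\begin{assumption}\label{ass}
We have $0\le s\le3$, $2\le r\le\infty$ and $R>\alpha\|f_*\|_{W^{s,r}}$, where
$f_*$ is the fixed smooth function defined in \eqref{fstar}.
\end{assumption}

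Some condition on $R$ is needed, because for small $R/\alpha$ all optimal
controls are constant.

For $k=0,1,2,\dots$ let $\Lambda_k$ consist of the moments
$f\mapsto\int_J fq\dd x$, where $J\subset\Om$ is an interval and $q$ belongs to
the space $\Po_k$ of polynomials of degree at most $k$. Let $\Lambda_\infty$
consist of all continuous linear functionals on $W^{s,r}(\Om)$. A \emph{method
with $N$ functionals from $\Lambda_k$} evaluates
$\lambda_1(f),\dots,\lambda_N(f)$, where the choice of $\lambda_j\in\Lambda_k$
may depend on the earlier values. Its output $A(f)$ is an arbitrary function of
these $N$ numbers. We put
\[
 E^u_N(\Lambda_k):=\inf_A\sup_{f\in F}\|\bar u(f)-A(f)\|_{L^1},\qquad
 E^y_N(\Lambda_k):=\inf_A\sup_{f\in F}\|\bar y(f)-A(f)\|_{L^2}.
\]
A discretization whose states lie in a fixed space of dimension $N$ sees only
the projection of $f$ onto that space, so it is such a method. The scheme of
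\cite{HH} uses $\Lambda_0$, and linear finite elements use $\Lambda_1$. Define
\begin{equation}\label{gamma}
 \sigma:=\min\Big\{k+1,\ 3-\frac1r\Big\},\qquad
 \gamma:=\frac{s+\sigma}{3+\sigma}\in(0,1].
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that $E_N^u(\Lambda_k)$ has the
exact order $N^{-\gamma}$ and that, for $r=\infty$, $E^y_N(\Lambda_k)$ has the
exact order $N^{-3\gamma}$. By Theorem~\ref{thm:single}, for every sequence of
methods there is a single $f\in F$ on which it fails to have any better order.
By Theorem~\ref{thm:fem}, the mixed scheme of degree $k$ has the order $\gamma$
if $s\le\max\{k-1,0\}$. We do not treat variable coefficients, the range $s>3$,
randomized methods, or methods that evaluate nonlinear functionals of $f$
exactly.

Let us place these results in the literature. The closest work besides
\cite{HH} is \cite{HMNV}. It uses linear finite elements and, under a structural
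assumption, proves second order for variational discretization and first order
for piecewise constant controls. Without that assumption it proves first order
for the state with bounded $\yd$ \cite[Lemma 4.2]{HMNV}. By \eqref{third} below,
this implies the order $1/3$ for the control. Parabolic and hyperbolic problems
with BV controls are discretized in \cite{CKK} and \cite{ETV}. For related
problems over measures, adaptive refinement converges linearly under a
non-degeneracy condition \cite{FGW}. We know of no earlier lower bound for
\eqref{P} that applies to all methods.

Several of our tools are classical. Comparing two inputs with identical
information is the basic device of information-based complexity
\cite{TWW,Novak}, and hidden bumps are familiar from lower bounds for global
optimization \cite{Wasilkowski,Novak}. The extreme point and trace arguments in
Lemma~\ref{lem:hidden} come from the theory of widths \cite{Pinkus}.
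Theorem~\ref{thm:stab} uses hole filling \cite{Widman} and is modeled on the
decay of splines with the number of their zeros \cite{deBoor}.
Lemma~\ref{lem:flat}(b) is an instance of the energy method for free boundaries
\cite{ADS}. What is specific to \eqref{P} is a pair of matching upper and lower
estimates for the response of the optimal control to a perturbation,
Theorem~\ref{thm:stab} and Lemma~\ref{lem:flat}(a).

Section~\ref{sec:cont} contains the optimality system and the stability
estimate. Section~\ref{sec:vd} applies this estimate to mixed elements of
arbitrary degree. Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:ex} gives examples and compares the orders with those of
\cite{HH,HMNV}.

\section{Continuous optimality system}\label{sec:cont}

Let $S:L^2(\Om)\to H^2(\Om)\cap H^1_0(\Om)$ be the solution operator of
\eqref{state}. As an operator on $L^2(\Om)$ it is self-adjoint, with
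$\|S\|\le1$ and $(S1,1)=1/12$. We put $X:=H^3(\Om)\cap H^2_0(\Om)$. Unless
stated otherwise, the constants $c,C>0$ depend only on $\alpha,R,s,r,k$.

The next lemma is essentially known, see \cite[Theorems 2.2, 2.3 and
Corollary 1]{HMNV}. We state it in a form that includes the discrete problems.

\begin{lemma}\label{lem:opt}
Let $T$ be self-adjoint on $L^2(\Om)$ with $\|T\|\le1$ and $(T1,1)=1/12$, and
let $f\in L^2(\Om)$. Then $\frac12\|Tu-f\|^2_{L^2}+\alpha\|u'\|_\Me$ has a
minimizer in $BV(\Om)$. If $f\in F$, all minimizers satisfy $\|u\|_{BV}\le C$.
A function $u\in BV(\Om)$ is a minimizer if and only if $p:=T(Tu-f)$ and
$\Phi(x):=\int_0^xp\dd t$ satisfy $\Phi(1)=0$ and
\begin{equation}\label{sign}
 |\Phi|\le\alpha\quad\text{in }\Om,\qquad
 \Phi=\pm\alpha\quad\text{on }\supp(u')^\pm .
\end{equation}
\end{lemma}

\begin{proof}
If the cost of $u$ is at most the cost of $0$, then
$2\alpha\|u'\|_\Me\le\|f\|_{L^2}^2$ and $\|Tu\|_{L^2}\le2\|f\|_{L^2}$. The mean
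$\hat u$ satisfies $\|u-\hat u\|_{L^\infty}\le\|u'\|_\Me$, hence
$|\hat u|/12\le\|Tu\|_{L^2}+\|u'\|_\Me$. This gives the bound, and existence
follows by compactness. By convexity, $u$ is a minimizer if and only if
$-(p,u)=\alpha\|u'\|_\Me$ and $|(p,v)|\le\alpha\|v'\|_\Me$ for all
$v\in BV(\Om)$. The choice $v=1$ gives $\Phi(1)=0$. Given this, we have
$-(p,v)=\int\Phi\dd v'$, and the two conditions are equivalent to \eqref{sign}.
\end{proof}

For $T=S$ the minimizer is unique, since $S$ is injective. Its multiplier
$\bar\Phi=\bar\Phi(f)$ satisfies
\begin{equation}\label{Phi3}
 \bar\Phi\in X,\qquad \bar\Phi'''=f-\bar y .
\end{equation}
Conversely, if $u\in BV(\Om)$ and $\Phi\in X$ satisfy \eqref{sign}, then $u$ is
optimal for $f=Su+\Phi'''$ and has the multiplier $\Phi$. If two pairs
$(u_1,\Phi_1)$ and $(u_2,\Phi_2)$ satisfy \eqref{sign}, then
\begin{equation}\label{mono}
 \pm(\Phi_1-\Phi_2)\ge0\quad\text{on }\supp(u_1'-u_2')^\pm,
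\end{equation}
because this set is contained in $\supp(u_1')^\pm\cup\supp(u_2')^\mp$.

We pass from states to controls by interpolation.

\begin{lemma}\label{lem:interp}
Let $e\in BV(\Om)$ and $\eta=Se$. On every interval $I\subset\bar\Om$ of length
$\delta$ we have
\begin{equation}\label{locint}
 \|e\|_{L^1(I)}+\|\eta'\|_{L^\infty(I)}
 \le C\big(\delta\,|e'|(I)+\delta^{-3/2}\|\eta\|_{L^2(I)}\big).
\end{equation}
Moreover,
\begin{equation}\label{third}
 \|e\|_{L^1}\le C(1+\|e\|_{BV})\,\|\eta\|_{L^2}^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q\in\Po_2$ have the same value and slope as $\eta$ at one end of $I$, and
let $-q''$ be the mean of $e$ over $I$. Then
$|(\eta-q)^{(j)}|\le\delta^{2-j}|e'|(I)$ on $I$ for $j=0,1,2$. Together with the
inverse estimate
$\delta|q''|+\|q'\|_{L^\infty(I)}\le C\delta^{-3/2}\|q\|_{L^2(I)}$ this gives
\eqref{locint}. Summation yields
$\|e\|_{L^1}\le C(\delta\|e'\|_\Me+\delta^{-2}\|\eta\|_{L^2})$ for
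$0<\delta\le1$. If $0<\|\eta\|_{L^2}\le1$, we take
$\delta=\|\eta\|_{L^2}^{1/3}$. Otherwise \eqref{third} is trivial.
\end{proof}

\subsection{A localized stability estimate}

A global energy estimate followed by \eqref{third} loses accuracy when the
residual is concentrated in a few places. This happens for $r<\infty$, and it
happens for the discretization error at a jump of the control. We therefore
measure residuals locally.

For $0<\delta\le1$, a \emph{$\delta$-partition} $\mathcal D$ is a partition of
$\bar\Om$ into intervals with lengths in $[\delta,3\delta]$. It has at most
$1/\delta$ members. We write
\[
 [\rho,\phi]_{\mathcal D}:=
 \delta^{-4}\sum_{D\in\mathcal D}\|\rho\|_{L^\infty(D)}
 +\delta^{-3/2}\sum_{D\in\mathcal D}\|\phi\|_{L^2(D)} .
\]

\begin{theorem}\label{thm:stab}
Let $e\in BV(\Om)$, $\eta=Se$ and $\nu=e'$. Suppose that $w\in X$,
$\phi\in L^2(\Om)$ and $0\le\rho\in C(\bar\Om)$ satisfy
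\begin{equation}\label{hyp}
 w'''=\phi-\eta,\qquad w\ge-\rho\ \text{ on }\supp\nu^+,\qquad
 w\le\rho\ \text{ on }\supp\nu^- .
\end{equation}
Then, for every $\delta$-partition $\mathcal D$ and with an absolute constant $C$,
\begin{align}
 \|\eta\|_{L^2}^2&\le2\|\rho\|_{L^\infty}\|\nu\|_\Me+\|\phi\|_{L^2}^2,
 \label{stabY}\\
 \|e\|_{L^1}&\le C\big(\delta\|\nu\|_\Me+[\rho,\phi]_{\mathcal D}\big).
 \label{stabU}
\end{align}
\end{theorem}

\begin{proof}
For $v\in X$ we have $\int v\dd\nu=(v',\eta'')=(v''',\eta)$. Taking $v=\chi w$
with $\chi\in C^\infty(\bar\Om)$ gives
\begin{equation}\label{energy}
 \int\chi\eta^2\dd x+\int\chi w\dd\nu
 =\int\chi\phi\eta\dd x+\int\eta\,\mathcal R_\chi w\dd x,
\end{equation}
where $\mathcal R_\chi w:=3\chi'w''+3\chi''w'+\chi'''w$. By \eqref{hyp} we have
$w\nu\ge-\rho|\nu|$ as measures. So for $\chi\ge0$ Young's inequality yields
\begin{equation}\label{energy2}
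 \int\chi\eta^2\dd x\le2\int\chi\rho\dd|\nu|+\int\chi\phi^2\dd x
 +2\int|\eta|\,|\mathcal R_\chi w|\dd x .
\end{equation}
With $\chi=1$ this proves \eqref{stabY}. The proof of \eqref{stabU} has four
steps.

\emph{Step 1: blocks.} The set $Z:=\{x\in\bar\Om:|w(x)|\le\rho(x)\}$ contains
$0$ and $1$. Choose a maximal family $0=t_0<\dots<t_m=1$ in $Z$ with
$t_i-t_{i-1}\ge\delta$. Every point of $Z$ has distance less than $\delta$ from
some $t_i$. If $m\ge2$, we group the intervals $[t_{i-1},t_i]$ into consecutive
blocks $B_1,\dots,B_L$ of two or three intervals each. If $m=1$, the only block
is $B_1=\bar\Om$. Put
\[
 \eta_l:=\|\eta\|_{L^2(B_l)},\qquad
 b_l:=\delta^{5/2}|\nu|(B_l)+\delta^{-5/2}\|\rho\|_{L^\infty(B_l)}
      +\|\phi\|_{L^2(B_l)} .
\]
Each $D\in\mathcal D$ meets at most five blocks. Hence
\begin{equation}\label{sumb}
 \delta^{-3/2}\sum_lb_l\le C\big(\delta\|\nu\|_\Me+[\rho,\phi]_{\mathcal D}\big).
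\end{equation}

\emph{Step 2: a Poincar\'e inequality.} Let $m\ge2$ and $\ell:=|B_l|$. Let
$q\in\Po_2$ interpolate $w$ at three of the points $t_i$ in $B_l$. Its divided
differences of order $j\le2$ are bounded by
$C\delta^{-j}\|\rho\|_{L^\infty(B_l)}$. Newton's formula and Rolle's theorem give
\[
 \|q^{(j)}\|_{L^\infty(B_l)}\le C\ell^{2-j}\delta^{-2}\|\rho\|_{L^\infty(B_l)},
 \qquad
 \|(w-q)^{(j)}\|_{L^\infty(B_l)}\le\ell^{5/2-j}\|w'''\|_{L^2(B_l)}
\]
for $j=0,1,2$. Since $\ell\ge\delta$, we obtain
$\|w^{(j)}\|_{L^\infty(B_l)}\le C\ell^{5/2-j}(\eta_l+b_l)$. Consequently
\begin{equation}\label{comm}
 \|\mathcal R_\chi w\|_{L^2(B_l)}\le C(\eta_l+b_l)\qquad
 \text{if }|\chi^{(j)}|\le C|B_l|^{-j}\text{ on }B_l\text{ for }j=1,2,3 .
\end{equation}

\emph{Step 3: decay.} Fix $l$ and put $\Sigma_j:=\sum_{|i-l|\le j}\eta_i^2$. For
$j\ge1$ choose a smooth $0\le\chi\le1$ that equals one on the blocks $B_i$ with
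$|i-l|<j$, vanishes on those with $|i-l|>j$, and satisfies the bounds in
\eqref{comm} on those with $|i-l|=j$. For $m=1$ there is no block of the last
kind. Since $\|\rho\|_{L^\infty(B_i)}|\nu|(B_i)\le b_i^2$, estimates
\eqref{energy2} and \eqref{comm} give
\[
 \Sigma_{j-1}\le C_1(\Sigma_j-\Sigma_{j-1})+C_1\sum_{|i-l|\le j}b_i^2
\]
with an absolute constant $C_1$. With $\theta:=C_1/(1+C_1)<1$ this reads
$\Sigma_{j-1}\le\theta\big(\Sigma_j+\sum_{|i-l|\le j}b_i^2\big)$. The sequence
$\Sigma_j$ is bounded, so iteration leads to
\[
 \eta_l^2=\Sigma_0\le\sum_{j\ge1}\theta^j\sum_{|i-l|\le j}b_i^2
 \le\frac1{1-\theta}\sum_i\theta^{|i-l|}b_i^2 .
\]
Thus $\eta_l\le C\sum_i\theta^{|i-l|/2}b_i$, and therefore
\begin{equation}\label{l1}
 \sum_l\eta_l\le C\sum_lb_l .
\end{equation}

\emph{Step 4: the control.} Let $[t_{i-1},t_i]\subset B_l$. We apply
\eqref{locint} to the two end pieces of length $\delta$. The remaining interval
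$G=(t_{i-1}+\delta,t_i-\delta)$, if it is not empty, does not meet $Z$. By
continuity, either $w>\rho$ throughout $G$ or $w<-\rho$ throughout $G$. By
\eqref{hyp}, $\nu$ has one sign on $G$. So $e=-\eta''$ is monotone on $G$ and
changes sign at most once there. This implies
$\|e\|_{L^1(G)}\le4\|\eta'\|_{L^\infty(G)}$, and \eqref{locint} bounds the right
hand side as well. Altogether
\[
 \|e\|_{L^1(B_l)}\le C\delta^{-3/2}(b_l+\eta_l).
\]
We sum over $l$ and use \eqref{l1} and \eqref{sumb} to obtain \eqref{stabU}.
\end{proof}

\begin{corollary}\label{cor:two}
Let $f,\tilde f\in F$ and $\tilde f-f=g'''+\phi$ with $g\in X$ and
$\phi\in L^2(\Om)$. Then, for every $\delta$-partition $\mathcal D$,
\[
 \|\bar y(\tilde f)-\bar y(f)\|_{L^2}^2\le C\|g\|_{L^\infty}+\|\phi\|_{L^2}^2,
 \qquad
 \|\bar u(\tilde f)-\bar u(f)\|_{L^1}\le C\big(\delta+[|g|,\phi]_{\mathcal D}\big).
\]
The maps $\bar y:F\to L^2(\Om)$ and $\bar u:F\to L^1(\Om)$ are continuous.
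\end{corollary}

\begin{proof}
By \eqref{Phi3} and \eqref{mono}, condition \eqref{hyp} holds for
\begin{equation}\label{ew}
 e=\bar u(\tilde f)-\bar u(f),\qquad
 w=\bar\Phi(\tilde f)-\bar\Phi(f)-g,\qquad \rho=|g| .
\end{equation}
Lemma~\ref{lem:opt} bounds $\|e\|_{BV}$. Continuity follows from the choice
$g=0$ and \eqref{third}.
\end{proof}

\section{Variational discretization}\label{sec:vd}

In this section $k$ is finite. Let $0=x_0<\dots<x_n=1$ be a grid with open cells
$I_i=(x_{i-1},x_i)$ of maximal length $h$. Let $Y_h$ be the space of piecewise
polynomials of degree $k$, and $Z_h$ the space of continuous piecewise
polynomials of degree $k+1$. The $L^2$ projection onto $Y_h$ is denoted by
$P_h=P_h^k$. On each cell it is bounded in every Lebesgue norm by a constant
that depends only on $k$.

The Raviart--Thomas approximation of \eqref{state} is the unique pair
$(z_h,y_h)\in Z_h\times Y_h$ with
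\[
 (z_h,v_h)+(v_h',y_h)=0\quad\forall v_h\in Z_h,\qquad
 -(z_h',w_h)=(u,w_h)\quad\forall w_h\in Y_h .
\]
Substitution shows that $z_h=(SP_hu)'$ and $y_h=S_hu$ with $S_h:=P_hSP_h$. The
variationally discrete problem is
\begin{equation}\tag{$P_{\mathrm{vd}}$}\label{Pvd}
 \min_{u\in BV(\Om)}\ \tfrac12\|S_hu-f\|_{L^2}^2+\alpha\|u'\|_\Me .
\end{equation}
For $k=0$ this is the scheme of \cite{HH}. Lemma~\ref{lem:opt} applies with
$T=S_h$. The solution need not be unique, and the set of solutions depends on
$f$ only through $P_hf$.

\subsection{Error estimates}

We use the standard approximation property of polynomials (\cite{DS}, and
Taylor's formula for $r=\infty$). If $s\le j+1$, then for every family of
disjoint intervals $I\subset\Om$ of length at most $h$,
\begin{equation}\label{BH}
 \Big\|\Big(\inf_{q\in\Po_j}\|f-q\|_{L^r(I)}\Big)_I\Big\|_{\ell^r}
 \le Ch^s\|f\|_{W^{s,r}} .
\end{equation}
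With $\sigma$ and $\gamma$ from \eqref{gamma} we set $\delta:=h^\gamma$, so that
\begin{equation}\label{delta}
 h\le\delta\le1,\qquad (h/\delta)^\sigma h^s=\delta^3 .
\end{equation}
We fix a $\delta$-partition $\mathcal D$ whose members are unions of cells. To
obtain it, join cells from left to right until the length $\delta$ is reached,
and add the remainder to the last member.

\begin{lemma}\label{lem:split}
Let $P_hv=0$ and $\|v\|_{L^r}\le Ch^s$. Then $v=g'''+\phi$ with $g\in X$ and
$[|g|,\phi]_{\mathcal D}\le C\delta$. If $r=\infty$, then also
$\|g\|_{L^\infty}+\|\phi\|_{L^2}^2\le C\delta^6$.
\end{lemma}

\begin{proof}
On each $D\in\mathcal D$ let $\phi$ be the $L^2(D)$ projection of $v$ onto
$\Po_2$, and put
\[
 g(x):=\tfrac12\int_0^x(x-t)^2(v-\phi)(t)\dd t .
\]
Then $g,g',g''$ vanish at the endpoints of every $D$. In particular $g\in X$,
and for $x\in D$ only $D$ contributes to the integral. We claim that
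\begin{equation}\label{locsplit}
 \delta^{-3}\|g\|_{L^\infty(D)}+\|\phi\|_{L^\infty(D)}
 \le C(h/\delta)^\sigma\,\delta^{-1/r}\|v\|_{L^r(D)} .
\end{equation}
If $k\ge2$, then $\phi=0$ and only the cell containing $x$ contributes to
$g(x)$. Hence $|g|\le h^{3-1/r}\|v\|_{L^r(D)}$ on $D$, which is
\eqref{locsplit}. If $k\le1$, then $P_hv=0$ implies
\[
 \Big|\int_Dv\psi\dd t\Big|
 \le Ch^{k+1}\|\psi^{(k+1)}\|_{L^\infty(D)}\|v\|_{L^1(D)}
 \qquad\forall\psi\in W^{k+1,\infty}(D).
\]
We apply this to the first three Legendre polynomials on $D$ and to
$\psi(t)=(x-t)_+^2$. The left hand side of \eqref{locsplit} is then at most
$C(h/\delta)^{k+1}\delta^{-1}\|v\|_{L^1(D)}$, and H\"older's inequality gives
\eqref{locsplit}.

Finally, $\sum_D\delta^{-1/r}\|v\|_{L^r(D)}\le\delta^{-1}\|v\|_{L^r}$. So
\eqref{locsplit} and \eqref{delta} yield
$[|g|,\phi]_{\mathcal D}\le C\delta^{-2}(h/\delta)^\sigma h^s=C\delta$. For
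$r=\infty$ the right hand side of \eqref{locsplit} is at most $C\delta^3$.
\end{proof}

\begin{theorem}\label{thm:fem}
Let $s\le\max\{k-1,0\}$ and $f\in F$. On every grid, every solution $u_h$ of
\eqref{Pvd} satisfies
\[
 \|\bar u(f)-u_h\|_{L^1}\le Ch^\gamma .
\]
If $r=\infty$, then also
$\|\bar y(f)-S_hu_h\|_{L^2}\le Ch^{\min\{3\gamma,\,5/2\}}$.
\end{theorem}

\begin{proof}
Let $p_h$ and $\Phi_h$ belong to $u_h$ as in Lemma~\ref{lem:opt}. Put
\[
 \hat y:=SP_hu_h,\qquad \hat p:=SP_h(\hat y-f),\qquad
 \hat\Phi(x):=\int_0^x\hat p\dd t .
\]
Then $S_hu_h=P_h\hat y$ and $p_h=P_h\hat p$. Lemma~\ref{lem:opt} gives
$\|u_h\|_{BV}+\|\hat y\|_{W^{2,\infty}}+\|\hat p\|_{H^2}\le C$. The functions
$\hat\Phi$ and $\Phi_h$ agree at the nodes. Hence $\hat\Phi\in X$, and
$\hat\Phi'''=P_hf-S_hu_h$.

By \eqref{BH} and Lemma~\ref{lem:split} we can write $f-P_hf=g'''+\phi_0$. By
\eqref{Phi3} and \eqref{mono}, condition \eqref{hyp} holds for
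\[
 e=\bar u-u_h,\qquad w=\bar\Phi-\hat\Phi-g,\qquad
 \phi=\phi_0+\phi_1,\qquad\rho=|g|+\rho_1,
\]
where
\[
 \phi_1:=S_hu_h-Su_h=-(I-P_h)\hat y-S(I-P_h)u_h,\qquad
 \rho_1:=|\hat\Phi-\Phi_h| .
\]
Note that $\bar y-S_hu_h=Se-\phi_1$. By Theorem~\ref{thm:stab} and
Lemma~\ref{lem:split} it therefore suffices to prove
\begin{equation}\label{goal}
 [\rho_1,\phi_1]_{\mathcal D}\le C\delta,\qquad\text{and}\qquad
 \|\rho_1\|_{L^\infty}+\|\phi_1\|_{L^2}^2\le C(\delta^6+h^5)\quad
 \text{if }r=\infty .
\end{equation}
On the cell $I_i$ we have $\rho_1\le\|(I-P_h)\hat p\|_{L^1(I_i)}$.

\emph{The case $k\le1$.} Here $s=0$. We have $\delta=h^{1/4}$ for $k=0$ and
$\delta=h^{2/5}$ for $k=1$. The operator $(I-P_h)S$ and its adjoint have norm at
most $Ch^{k+1}$ on $L^2(\Om)$, so $\|\phi_1\|_{L^2}\le Ch^{k+1}\le C\delta^3$.
The $H^2$ bound for $\hat p$ gives $\rho_1\le Ch^2$ for $k=0$ and
$\rho_1\le Ch^{5/2}$ for $k=1$. In both cases $\rho_1\le C\delta^6$. Now
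\eqref{goal} follows from
\begin{equation}\label{crude}
 [\rho,\phi]_{\mathcal D}\le\delta^{-5}\|\rho\|_{L^\infty}
 +\delta^{-2}\|\phi\|_{L^2}.
\end{equation}

\emph{The case $k\ge2$.} Let $m_i:=|u_h'|(I_i)$, so that $\sum_im_i\le C$. On
$I_i$ the functions $u_h$ and $P_hu_h$ differ from a common constant by at most
$Cm_i$. Therefore
\begin{equation}\label{yhat}
 \inf_{q\in\Po_2}\|\hat y-q\|_{L^\infty(I_i)}\le Ch^2m_i .
\end{equation}
Since $(I-P_h)u_h$ is orthogonal to $\Po_1$ on each cell, we have
\[
 S(I-P_h)u_h(x)=-\int_{x_{i-1}}^x(x-t)\,(I-P_h)u_h(t)\dd t
 \qquad\text{for }x\in I_i .
\]
It follows that $|\phi_1|\le Ch^2m_i$ on $I_i$ and
$\sum_i\|\phi_1\|_{L^2(I_i)}\le Ch^{5/2}$. As $h\le\delta$, this settles the
contribution of $\phi_1$ to \eqref{goal}.

For $q\in\Po_{k-2}$ we have
$\|(I-P_h)\hat p\|_{L^1(I_i)}\le Ch^2\|\hat p''-q\|_{L^1(I_i)}$ and
$\hat p''-q=P_h(f-\hat y-q)$. Thus, on $I_i$,
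\[
 \rho_1\le Ch^{3-1/r}\|f-P_h^{k-2}f\|_{L^r(I_i)}
 +Ch^3\inf_{q\in\Po_{k-2}}\|\hat y-q\|_{L^\infty(I_i)} .
\]
The first term obeys the bound for $g$ in \eqref{locsplit}, with
$v=f-P_h^{k-2}f$. Since $s\le k-1$, we have $\|v\|_{L^r}\le Ch^s$, and this term
is summed as in Lemma~\ref{lem:split}.

If $k\in\{2,3\}$, the second term is at most $Ch^{k+2}\le Ch^{s+3}$. By
\eqref{delta} we have $h^{s+3}=\delta^{3+\sigma}h^{3-\sigma}\le\delta^6$, and
\eqref{crude} applies. If $k\ge4$, the second term is at most $Ch^5m_i$ by
\eqref{yhat}. It then contributes at most $C\delta^{-4}h^5\le C\delta$ to
$[\rho_1,\phi_1]_{\mathcal D}$ and at most $Ch^5$ to $\|\rho_1\|_{L^\infty}$.
This proves \eqref{goal}.
\end{proof}

For larger $s$, the moments still determine the solution to the order $\gamma$.
We do not claim that \eqref{Pvd} attains this order there.

\begin{lemma}\label{lem:same}
Let the grid be uniform with at least three cells. If $f,\tilde f\in F$ and
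$P_hf=P_h\tilde f$, then $\|\bar u(\tilde f)-\bar u(f)\|_{L^1}\le Ch^\gamma$.
If $r=\infty$, then also
$\|\bar y(\tilde f)-\bar y(f)\|_{L^2}\le Ch^{3\gamma}$.
\end{lemma}

\begin{proof}
Let $v:=\tilde f-f$ and let $U$ consist of three adjacent cells. A polynomial
$q\in\Po_2$ is determined by its means over these cells, and $P_h^0v=0$. Hence
$\|q\|_{L^r(U)}\le C\|P_h^0(q-v)\|_{L^r(U)}\le C\|q-v\|_{L^r(U)}$. This gives
$\|v\|_{L^r(U)}\le C\inf_{q\in\Po_2}\|v-q\|_{L^r(U)}$, and \eqref{BH} yields
$\|v\|_{L^r}\le Ch^s$. Now apply Lemma~\ref{lem:split} and
Corollary~\ref{cor:two}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

From now on $k=\infty$ is admitted.

\subsection{Flat desired states}

We call $f$ \emph{flat} on an open interval $K\subset\Om$ if
\[
 \bar\Phi(f)=\alpha\quad\text{and}\quad\bar u(f)'=\alpha\dd x\qquad\text{on }K .
\]
The adjoint state then vanishes on $K$. To construct such an $f$, fix
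$\Phi_*\in C_c^\infty(\Om)$ with $0\le\Phi_*\le1$ and $\Phi_*=1$ on
$[\frac15,\frac45]$. Fix a nondecreasing $u_*\in C^\infty(\bar\Om)$ whose
derivative is supported in $[\frac15,\frac45]$ and equals one on
$(\frac14,\frac34)$. Put
\begin{equation}\label{fstar}
 f_*:=Su_*+\Phi_*''',\qquad f_0:=\alpha f_* .
\end{equation}
The pair $(\alpha u_*,\alpha\Phi_*)$ satisfies \eqref{sign}, so $f_0$ is flat on
$(\frac14,\frac34)$. By Assumption~\ref{ass}, $f_0$ lies in the interior of $F$.

The next lemma says that a bump of $g$ of height $\ell^6$, however narrow,
changes the control by about $\ell^2$ in $L^1$ on an interval of length $\ell$.
It also says that flatness survives at a distance from the perturbation.

\begin{lemma}\label{lem:flat}
Let $f\in F$ be flat on $K$, let $g\in C_c^\infty(\Om)$, and suppose that
$\tilde f:=f+g'''\in F$.
\begin{enumerate}
\item[(a)] There is $\varepsilon_0=\varepsilon_0(\alpha,R)>0$ with the following
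property. If $\|g\|_{L^\infty}\le\varepsilon_0$ and $J\subset K$ is an open
interval of length $\ell$ on whose right half $g$ vanishes, then
\[
 \|\bar u(\tilde f)-\bar u(f)\|_{L^1(J)}\ge
 \min\Big\{\frac{\alpha\ell^2}{400},\ \ell^{-4}\sup_Jg\Big\}.
\]
\item[(b)] For every open interval $K'\subset K$ there is
$\varepsilon_1=\varepsilon_1(\alpha,R,|K'|)>0$ with the following property. If
$g=0$ on $K'$ and $\|g\|_{L^\infty}\le\varepsilon_1$, then $\tilde f$ is flat on
the middle third of $K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde u:=\bar u(\tilde f)$, define $e$ and $w$ by \eqref{ew}, and let
$\eta=Se$. Then $w'''=-\eta$, so $w\in W^{5,\infty}(\Om)$ and $w^{(5)}=e$. Since
$w\in X$, each of $w,w',w''$ has a zero. With Corollary~\ref{cor:two} we obtain
\begin{equation}\label{small}
 \|w\|_{L^\infty}\le\|\eta\|_{L^2}\le C\|g\|_{L^\infty}^{1/2}.
\end{equation}
On $K$ we have $\bar\Phi(\tilde f)=\alpha+w+g$. For small $\varepsilon_0$ this
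exceeds $-\alpha$. So \eqref{sign} gives
\begin{equation}\label{obstacle}
 w\le-g\quad\text{on }K,\qquad w=-g\quad\text{on }K\cap\supp\tilde u' .
\end{equation}

(a) Suppose first that $\supp\tilde u'$ has at most four points in the open
right half of $J$. Then $\tilde u$ is constant on a subinterval of length
$\ell/10$, where $\bar u(f)$ has slope $\alpha$. Hence
$\|e\|_{L^1(J)}\ge\frac\alpha4(\ell/10)^2$.

Otherwise $w$ has five zeros in $J$ by \eqref{obstacle}. By Rolle's theorem each
of $w,w',\dots,w^{(4)}$ vanishes somewhere in $J$. Integrating five times and
using \eqref{obstacle} again, we find
$\sup_Jg\le\|w\|_{L^\infty(J)}\le\ell^4\|e\|_{L^1(J)}$.

(b) We require $\varepsilon_1\le\varepsilon_0$ and let constants depend on
$|K'|$. On $K'$ we have $\nu:=e'=\tilde u'-\alpha\dd x$, and \eqref{obstacle}
gives $w\nu=\alpha|w|\dd x$ there. For $j\ge0$ let $K_j$ be the interval
concentric with $K'$ of length $(1+2^{-j})|K'|/3$, and put
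\[
 Q_j:=\int_{K_j}\big(\eta^2+\alpha|w|\big)\dd x .
\]
By \eqref{small} we may assume $Q_0\le1$. Let $\chi\ge0$ be supported in $K_j$
and equal to one on $K_{j+1}$, with derivatives up to order three bounded by
$C8^j$. Identity \eqref{energy} with $\phi=0$ yields
$Q_{j+1}\le C8^jQ_j^{1/2}\|w\|_{H^2(K_j)}$. The Gagliardo--Nirenberg inequality
\cite{Nirenberg} gives
\[
 \|w\|_{H^2(K_j)}\le C\Big(\|w\|_{L^1(K_j)}^{2/7}\|w'''\|_{L^2(K_j)}^{5/7}
 +\|w\|_{L^1(K_j)}\Big)\le CQ_j^{9/14}.
\]
Thus $Q_{j+1}\le C_28^jQ_j^{8/7}$. By \eqref{small} we can choose
$\varepsilon_1$ so that $C_2Q_0^{1/7}\le8^{-7}$. Induction then shows
$Q_j\le8^{-7j}Q_0$. Hence $w=0$ on the middle third of $K'$. There we have
$\bar\Phi(\tilde f)=\alpha$ and $e=w^{(5)}=0$, as claimed.
\end{proof}

\subsection{Invisible perturbations}

We now hide bumps in many intervals at once from $N$ given functionals.

\begin{lemma}\label{lem:hidden}
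Let $K\subset\Om$ be an open interval, let $1\le n\le N$, and divide $K$ into
$n$ blocks of equal length. For all $\lambda_1,\dots,\lambda_N\in\Lambda_k$ there
is $g\in C_c^\infty(K)$ which vanishes on the right half of every block and
satisfies
\[
 \lambda_1(g''')=\dots=\lambda_N(g''')=0,\qquad\|g'''\|_{W^{s,r}}\le1,
\]
as well as
\[
 \sup_Jg\ge c\,N^{-s-\sigma}n^{\sigma-3}\qquad
 \text{for at least }n/16\text{ blocks }J .
\]
Here $c>0$ depends only on $|K|$, $s$ and $r$.
\end{lemma}

\begin{proof}
Put $\ell:=|K|/n$. Fix $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and
$\max\beta=1$. If $\beta_i$ are its rescaled copies of height one on disjoint
intervals of length $\tau\le1$, then
\begin{equation}\label{bumps}
 \Big\|\sum_i\xi_i\beta_i^{(j)}\Big\|_{W^{s,r}}
 \le C\tau^{1/r-j-s}\|\xi\|_{\ell^r},\qquad j=1,2,3 .
\end{equation}
For $s=0$ and $s=3$ this follows by scaling. In between we use the interpolation
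inequality $\|v\|_{W^{s,r}}\le C\|v\|_{L^r}^{1-s/3}\|v\|_{W^{3,r}}^{s/3}$, see
\cite{BM}.

\emph{The case $2\le k\le\infty$.} Divide the left half of each block into
$M:=\lceil4N/n\rceil$ equal intervals. Their length satisfies $\tau\ge c/N$. For
$\xi\in\mathbb R^{nM}$ put $g_\xi:=\sum_i\xi_i\beta_i$. The vectors $\xi$ for
which all $\lambda_j(g_\xi''')$ vanish form a subspace $V$ of codimension at most
$N\le nM/4$. We claim that there is $\xi\in V$ such that
\begin{equation}\label{xi}
 \|\xi\|_{\ell^r}\le Cn^{1/r}\quad\text{and at least $n/8$ blocks contain an
 index $i$ with }|\xi_i|\ge\tfrac12 .
\end{equation}

For $r=\infty$ take an extreme point of $V\cap[-1,1]^{nM}$. It has at least
$\dim V\ge\frac34nM$ entries of modulus one, since otherwise a nonzero vector of
$V$ would vanish at all these entries. This gives \eqref{xi}.

For $r<\infty$ let $\Pi$ be the orthogonal projection matrix onto $V$. We have
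$\sum_i(1-\Pi_{ii})\le N$, so at most $2N\le nM/2$ diagonal entries are smaller
than $\frac12$. Hence at least $n/2$ blocks contain an index $j$ with
$\Pi_{jj}\ge\frac12$. Let $\mathcal I$ contain one such index from each of these
blocks. With independent symmetric random signs $\epsilon_j$ put
$\xi_i:=\sum_{j\in\mathcal I}\Pi_{ij}\epsilon_j$. Then $\xi\in V$.

For $j\in\mathcal I$, flipping $\epsilon_j$ changes $\xi_j$ by at least one.
So $|\xi_j|\ge\frac12$ has probability at least $\frac12$. With probability at
least $\frac13$, this inequality therefore holds for at least a quarter of the
indices in $\mathcal I$. On the other hand, $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$. So
Khintchine's inequality and $r\ge2$ give
\[
 \mathbb E\|\xi\|_{\ell^r}^r
 \le C_r\sum_i\Big(\sum_{j\in\mathcal I}\Pi_{ij}^2\Big)^{r/2}
 \le C_r\sum_{j\in\mathcal I}\sum_i\Pi_{ij}^2\le C_rn .
\]
Thus $\|\xi\|^r_{\ell^r}\le4C_rn$ has probability at least $\frac34$. The two
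events intersect, which proves \eqref{xi}.

After a change of sign if necessary, $\sup_Jg_\xi\ge\frac12$ on at least $n/16$
blocks. By \eqref{bumps} we have
$\|g_\xi'''\|_{W^{s,r}}\le CN^{s+3-1/r}n^{1/r}=CN^{s+\sigma}n^{3-\sigma}$.
Normalization gives $g$.

\emph{The case $k\le1$.} The functionals involve at most $2N$ interval
endpoints, which we call nodes. For $q\in\Po_1$ we have
$\int_a^bg'''q\dd x=[g''q-g'q']_a^b$. So it suffices that $g^{(2-k)}$ vanishes
near every node.

At least $n/2$ blocks have at most $4N/n$ nodes in their interior. On the other
blocks we put $g=0$. On such a block, divide the left half into five equal parts
$G_1,\dots,G_5$, and each part into $2M$ equal intervals, with $M$ as above.
Their length again satisfies $\tau\ge c/N$. In each of $G_1,G_3,G_5$ select $M$
of these intervals with no node in their interior. Let
$\omega_1,\omega_3,\omega_5$ be the sums of the corresponding bumps, normalized
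to have integral $\ell$. The normalizing factor is $20/\int_0^1\beta\dd x$.

If $k=1$, let $g'=\omega_1-\omega_3$. Then $g$ can be taken with compact support
in the left half of the block, and $g=\ell$ on $G_2$.

If $k=0$, let $c_1<c_3<c_5$ be the barycenters of $\omega_1,\omega_3,\omega_5$.
Then $c_3=\vartheta c_1+(1-\vartheta)c_5$ with $\frac15\le\vartheta\le1$. The
function $g'':=\vartheta\omega_1-\omega_3+(1-\vartheta)\omega_5$ is orthogonal to
$\Po_1$. So $g$ can again be taken with compact support in the left half. At the
right endpoint $x$ of $G_2$ we have $g(x)=\vartheta\ell(x-c_1)\ge\ell^2/50$.

In both cases $\sup_Jg\ge cn^{k-2}$ on at least $n/2$ blocks. At most $1/\tau$
bumps are used, so \eqref{bumps} gives $\|g'''\|_{W^{s,r}}\le CN^{s+k+1}$. Since
$\sigma=k+1$, normalization completes the proof.
\end{proof}

\begin{lemma}\label{lem:fool}
Let $f\in F$ be flat on some interval and let $0<t\le R-\|f\|_{W^{s,r}}$. There
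are $c>0$ and $N_0$, which also depend on $f$ and $t$, with the following
property. For $N\ge N_0$ and any $N$ functionals from $\Lambda_k$ there is
$\tilde f\in F$ on which these functionals take the same values as on $f$, which
is flat on some interval, and which satisfies
\[
 \|\tilde f-f\|_{W^{s,r}}\le t,\qquad
 \|\bar u(\tilde f)-\bar u(f)\|_{L^1}\ge cN^{-\gamma},\qquad
 \|\bar y(\tilde f)-\bar y(f)\|_{L^2}\ge cN^{-3\gamma}.
\]
\end{lemma}

\begin{proof}
Let $f$ be flat on $K$. Apply Lemma~\ref{lem:hidden} to the left half of $K$ with
$n:=\lceil N^\gamma\rceil\le N$, and put $\tilde f:=f+tg'''$. Since $g$ vanishes
on half of each block, we have
$\|g\|_{L^\infty}\le n^{-2}\|g'''\|_{L^1}\le n^{-2}$. For large $N$ both parts of
Lemma~\ref{lem:flat} therefore apply to $tg$, with $K'$ the right half of $K$.
Part (b) shows that $\tilde f$ is flat on some interval.

By \eqref{gamma} we have $N^{-s-\sigma}\ge n^{-3-\sigma}$. Hence
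$\sup_Jg\ge cn^{-6}$ on at least $n/16$ blocks. By part (a), each of them
contributes at least $cn^{-2}$ to $\|\bar u(\tilde f)-\bar u(f)\|_{L^1}$. The sum
is at least $c/n\ge cN^{-\gamma}/2$. The bound for the states follows from
\eqref{third}.
\end{proof}

\subsection{Optimal orders}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $k\in\{0,1,\dots,\infty\}$, and let $\gamma$ be
given by \eqref{gamma}. For all sufficiently large $N$,
\[
 cN^{-\gamma}\le E_N^u(\Lambda_k)\le CN^{-\gamma},\qquad
 E_N^y(\Lambda_k)\ge cN^{-3\gamma}.
\]
If $r=\infty$, then also $E_N^y(\Lambda_k)\le CN^{-3\gamma}$.
\end{theorem}

\begin{proof}
Run a method $A$ on $f_0$ from \eqref{fstar}. Apply Lemma~\ref{lem:fool} with
$t=R-\|f_0\|_{W^{s,r}}$ to the $N$ functionals that it selects. On $\tilde f$ the
method receives the same values step by step. So it selects the same
functionals, and $A(\tilde f)=A(f_0)$. Its error on one of the two inputs is at
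least half the distance of the exact solutions. This proves the lower bounds.

For the upper bounds we may assume $k\le2$, since $\gamma$ is the same for all
$k\ge2$. Compute $P_h^kf$ on the uniform grid with $\lfloor N/3\rfloor$ cells.
From these moments choose any $\tilde f\in F$ with $P_h^k\tilde f=P_h^kf$, and
return $\bar u(\tilde f)$ or $\bar y(\tilde f)$. Lemma~\ref{lem:same} bounds the
error.
\end{proof}

The constants in \cite{HH,HMNV} depend on the individual desired state, so a
worst-case bound does not by itself exclude better estimates of that kind. The
next theorem does.

\begin{theorem}\label{thm:single}
Under the hypotheses of Theorem~\ref{thm:main}, let $A_N$ be a method with $N$
functionals from $\Lambda_k$ for each $N$ in an infinite set of integers. Let
$0<\varepsilon_N\to0$. Then there is one $f\in F$ such that
\[
 \|\bar u(f)-A_N(f)\|_{L^1}\ge\varepsilon_NN^{-\gamma}
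 \qquad\text{for infinitely many }N .
\]
The same statement holds for the state, with the $L^2$ norm and $3\gamma$ in
place of $\gamma$.
\end{theorem}

\begin{proof}
We construct desired states $f_j\in F$, each flat on some interval, finite sets
$\mathcal L_j\subset\Lambda_k$, increasing integers $N_j$, and radii $t_j$ with
$t_{j+1}\le t_j/2$. We start with $f_0$ from \eqref{fstar},
$\mathcal L_0=\emptyset$ and $t_1=(R-\|f_0\|_{W^{s,r}})/4$. We will have
$\|f_j-f_{j-1}\|_{W^{s,r}}\le t_j$, so that $t_{j+1}\le R-\|f_j\|_{W^{s,r}}$ at
every stage.

Let $f_{j-1}$, $\mathcal L_{j-1}$ and $t_j$ be given, and let $c$ be the constant
of Lemma~\ref{lem:fool} for $f_{j-1}$ and $t_j$. Choose
$N_j\ge\#\mathcal L_{j-1}$ from the given set, larger than its predecessors, and
so large that the lemma applies to $2N_j$ functionals and
\[
 c(2N_j)^{-\gamma}\ge4d_j,\qquad\text{where }
 d_j:=\varepsilon_{N_j}N_j^{-\gamma}.
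\]
Let $\mathcal L_j$ consist of $\mathcal L_{j-1}$ and the functionals that
$A_{N_j}$ selects on $f_{j-1}$. The lemma, applied to $\mathcal L_j$, provides
$\tilde f$ with $A_{N_j}(\tilde f)=A_{N_j}(f_{j-1})$. On one of $f_{j-1}$ and
$\tilde f$ the error of $A_{N_j}$ is at least $2d_j$. We call this function
$f_j$. By Corollary~\ref{cor:two} we can choose $t_{j+1}\le t_j/2$ so that
$\|\bar u(f)-\bar u(f_j)\|_{L^1}\le d_j$ for all $f\in F$ with
$\|f-f_j\|_{W^{s,r}}\le2t_{j+1}$.

The sequence $f_j$ converges in $W^{s,r}(\Om)$ to some $f\in F$, and
$\|f-f_j\|_{W^{s,r}}\le2t_{j+1}$. Each $\lambda\in\mathcal L_j$ takes the same
value on all $f_i$ with $i\ge j-1$, and by continuity also on $f$. Hence
$A_{N_j}(f)=A_{N_j}(f_j)$, and the error of $A_{N_j}$ on $f$ is at least $d_j$.
For the state we use the last inequality of Lemma~\ref{lem:fool} and the
continuity of $\bar y$ in the same way.
\end{proof}

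On a uniform grid, \eqref{Pvd} uses $(k+1)/h$ functionals from $\Lambda_k$. So
Theorems~\ref{thm:fem} and \ref{thm:main} have the following consequence.

\begin{corollary}\label{cor:fem}
Let Assumption~\ref{ass} hold, let $k$ be finite and $s\le\max\{k-1,0\}$. On
uniform grids, the largest $L^1$ error of a solution of \eqref{Pvd} over $f\in F$
has the exact order $h^\gamma$. If $k\ge2$, no method with $O(1/h)$ functionals
from $\Lambda_\infty$ has a better worst-case order.
\end{corollary}

\section{Examples}\label{sec:ex}

Our first example has a known solution and shows the mechanism behind
Lemma~\ref{lem:flat}. Let $J\subset(\frac14,\frac34)$ be an interval of length
$\ell$, and let $\mu$ be the measure of the three-point Gauss rule on $J$. Put
\[
 \nu:=\alpha(\mu-1_J\dd x),\qquad w(x):=\frac1{120}\int(x-t)_+^5\dd\nu(t).
\]
The rule is exact on $\Po_5$, so $w$ is supported in $\bar J$. The Gauss
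remainder formula gives $\int w\psi^{(6)}\dd x=\int\psi\dd\nu\le0$ whenever
$\psi^{(6)}\ge0$. Hence $-\alpha\ell^6/60\le w\le0$.

Let $0\le\chi\le1$ be smooth and equal to one at the three Gauss points, and put
$g:=-\chi w$. The pair
\[
 u=\alpha u_*+w^{(5)},\qquad\Phi=\alpha\Phi_*+(1-\chi)w
\]
satisfies \eqref{sign}, and $Su+\Phi'''=f_0+g'''$. So $u$ is the optimal control
for $f_0+g'''$. Three bumps of height $O(\ell^6)$, which may be arbitrarily
narrow, thus turn the linear control on $J$ into a staircase with three steps.

As further examples, Table~\ref{tab} lists the optimal orders for common classes
of desired states.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
 desired state & $\Lambda_0$ & $\Lambda_1$ & $\Lambda_2,\dots,\Lambda_\infty$
 & sufficient degree in \eqref{Pvd}\\
 \hline\hline
 $L^2$          & $1/4$ & $2/5$ & $5/11$ & $2$\\
 $L^\infty$     & $1/4$ & $2/5$ & $1/2$  & $2$\\
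 $H^1$          & $1/2$ & $3/5$ & $7/11$ & $2$\\
 $W^{1,\infty}$ & $1/2$ & $3/5$ & $2/3$  & $2$\\
 $H^2$          & $3/4$ & $4/5$ & $9/11$ & $3$\\
 $H^3$          & $1$   & $1$   & $1$    & $4$
\end{tabular}
\caption{Optimal order $\gamma$ of the control error in $L^1$ under
Assumption~\ref{ass}. The last column gives a degree for which the mixed scheme
attains the order for $\Lambda_\infty$.}
\label{tab}
\end{table}

Both \cite{HH} and \cite{HMNV} pose the problem for bounded desired states. In
this class and on uniform grids, the scheme of \cite{HH} has the exact
worst-case orders $1/4$ for the control and $3/4$ for the state. Adaptive grids
and postprocessing cannot improve them as long as only cell averages of $\yd$ are
used. The schemes of \cite{HMNV} use $\Lambda_1$ and are limited to $2/5$ and
$6/5$. The mixed scheme of degree two reaches $1/2$ and $3/2$, which is optimal
among all methods considered here.

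For Lipschitz desired states, the first order control estimate of \cite{HH}
cannot be freed of its structural assumption by any such method. The best order
is $2/3$, and degree two again attains it. Within the range of
Assumption~\ref{ass}, first order for all data is possible exactly when $s=3$,
and then the mixed scheme of degree four has it.

\end{document}
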